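# Ridges of Maximum Likelihood on Four-Taxon Trees: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

Chor, Hendy, Holland, and Penny (2000) gave three data sets on four taxa for which the likelihood, under the symmetric two-state model, is maximized along whole curves of edge lengths. For one of them the maxima form two disconnected regions. Their proof solves nine polynomial equations by computer algebra and then examines the eigenvalues of a Hessian. We give a short proof that can be checked by hand. On a four-taxon tree the likelihood is a product of at most six coin-tossing likelihoods, and for these data all the factors can be maximized at once. This yields every global maximum in closed form, including those on the boundary of the parameter space, and shows that no other topology does better.

*Key words:* maximum likelihood, phylogenetic trees, multiple optima, two-state model, phylogenetic invariants.

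## Introduction

Maximum likelihood (ML) reconstruction of a phylogeny (Felsenstein 1981) requires fitting edge lengths to each candidate tree. The fit is usually found by local search and reported as a single answer. It therefore matters that the optimum need not be unique, or even isolated. This paper explains why, in the standard examples of the phenomenon.

### Previous Work

Steel (1994) found a four-taxon example with two ML points on one tree, both with saturated edges. Rogers and Swofford (1999) studied multiple optima by simulation. Chor et al. (2000, Theorem 1) then exhibited three data sets with a continuum of ML points, all with finite edge lengths, on a tree of highest likelihood. They used Hadamard conjugation, Lagrange multipliers, and MAPLE to find the critical points, and characteristic polynomials of 5 × 5 Hessians to classify them. They noted that global optimality depends on the software having found every solution. We know of no other proof of their theorem.

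Later analytic work includes four taxa under a molecular clock (Chor, Khetan, and Snir 2003), the algebraic study of the likelihood equations (Hoşten, Khetan, and Sturmfels 2005), and unrooted three-leaf trees (Hill, Roch, and Rodriguez 2024).

The ingredients we use are classical. Cavender and Felsenstein (1987) observed that, on the tree (12)(34), agreement between taxa 1 and 2 is independent of agreement between taxa 3 and 4. This is one of the two constraints imposed by Chor et al. Our Lemma 1 is a regrouping of the four-taxon Hadamard formula (Hendy and Penny 1993). Bounding a likelihood by substituting observed frequencies is standard (Goldman 1993). Hendy and Holland (2003) developed analytic upper bounds on ML, including a partition bound, and used them to exclude topologies. Our Lemma 2 is a bound in the same spirit.

### This Work

Our observation is that, for the three data sets, the bound obtained from the Cavender–Felsenstein independence alone is attained. The ML points are then exactly the cases of equality, and these can be read off directly. No critical points or Hessians are computed, and every fact about the model that we need is proved below.

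The *Background and Definitions* section fixes notation. *Results and Discussion* states the theorem and two by-products, and *Methods* contains the proofs.

## Background and Definitions

We use the symmetric two-state model (Neyman 1971), with states ±1 and independent, identically distributed sites. Let $T=(12)(34)$. Its edge to leaf $i$ is $e_i$, and its central edge is $e_0$. (Chor et al. write $e_{123}$ for $e_4$ and $e_{12}$ for $e_0$.)

At each site, the state changes across $e_i$ with probability $p_i\in[0,\frac12]$, independently for different edges. Put $\xi_i=-1$ if it changes and $\xi_i=1$ otherwise. The $\xi_i$ are independent, with means
$$\theta_i=1-2p_i\in[0,1].$$
The length of $e_i$ is $q_i=-\frac12\ln\theta_i$. If $\sigma_j$ is the state at leaf $j$, then $\sigma_j\sigma_k$ is the product of the $\xi_i$ along the path from $j$ to $k$.

The *pattern* of a site is the set $\alpha\subseteq\{1,2,3\}$ of taxa whose state differs from that of taxon 4. Let $s_\alpha$ be its probability, and let $\hat s_\alpha$ be the number of the $c$ sites that show it. The *observed spectrum* is
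$$\hat{\mathbf s}=[\hat s_\emptyset,\hat s_1,\hat s_2,\hat s_{12},\hat s_3,\hat s_{13},\hat s_{23},\hat s_{123}],$$
and the *expected spectrum* $\mathbf s$ is ordered in the same way. The likelihood is
$$L=\prod_\alpha s_\alpha^{\hat s_\alpha}.$$
Throughout, a factor with exponent 0 equals 1. An *ML point on $T$* is a global maximizer of $L$ over $(\theta_0,\dots,\theta_4)\in[0,1]^5$.

## Results and Discussion

### Main Result

The following is Theorem 1 of Chor et al. (2000), together with their explicit solutions and their comparison of topologies.

**Theorem 1.** *Consider the observed spectra*

(A) $[7,0,0,1,0,1,1,0]$,

(B) $[14,0,0,3,0,2,1,0]$,

(C) $[10,2,2,4,0,1,1,0]$.

*The ML points on $T=(12)(34)$ are exactly the points*
$$
\begin{gathered}
\theta_1=\sqrt{a\,\frac{1-x}{1+x}},\quad
\theta_2=\sqrt{a\,\frac{1+x}{1-x}},\quad
\theta_3=\sqrt{b\,\frac{1-y}{1+y}},\quad
\theta_4=\sqrt{b\,\frac{1+y}{1-y}},\\
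\theta_0=\kappa\sqrt{(1-x^2)(1-y^2)},
\end{gathered}\tag{1}
$$
*with $a,b,\kappa$ and $(x,y)$ as in table 1. Thus each data set has a continuum of ML points, all with finite edge lengths, and for* (B) *the ML set has exactly two connected components. For* (B) *and* (C), *the other two topologies have strictly smaller maximum likelihood. For* (A), *the three topologies tie.*

**Table 1. The ML sets on $T$**

| Data | $a$ | $b$ | $\kappa$ | Range of $(x,y)$ | Shape |
|---|---|---|---|---|---|
| (A) | $3/5$ | $3/5$ | $4/5$ | $xy=0,\ \ \lvert x\rvert,\lvert y\rvert\le 1/4$ | two crossing arcs |
| (B) | $7/10$ | $7/10$ | $187/280$ | $xy=3/187,\ \ 1/11\le\lvert x\rvert\le 3/17$ | two disjoint arcs |
| (C) | $2/5$ | $4/5$ | $27/(40\sqrt2)$ | $x=0,\ \ \lvert y\rvert\le 1/9$ | one arc |

The constants $a$ and $b$ fix the path lengths $q_1+q_2$ and $q_3+q_4$. The coordinates $x=\tanh(q_1-q_2)$ and $y=\tanh(q_3-q_4)$ say where the central edge meets these two paths. Data set (B) determines only the product $xy$. Its two regions are pieces of the two branches of a hyperbola.

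Substituting (1) into Lemma 1 below gives the expected spectra
$$
\begin{aligned}
\text{(A)}\quad&\tfrac1{50}\,[28,\ 4+12x,\ 4-12x,\ 4,\ 4+12y,\ 1,\ 1,\ 4-12y],\\
\text{(B)}\quad&\tfrac1{800}\,[476,\ 51+187x,\ 51-187x,\ 102,\ 51+187y,\ 12,\ 6,\ 51-187y],\\
\text{(C)}\quad&\tfrac1{200}\,[90,\ 27,\ 27,\ 36,\ 7+27y,\ 3,\ 3,\ 7-27y].
\end{aligned}\tag{2}
$$
These are the curves in equations (3)–(5) of Chor et al. Their parameter $z$ is $12y$ or $12x$ for (A), $-187x$ for (B), and $7+27y$ for (C).

### Additional Data Sets

The same argument gives two further results. Neither is needed for Theorem 1, and both concern only the fixed tree $T$. The first covers the 74 further data sets with a continuum of ML points that Chor et al. examined.

**Theorem 2.** *Suppose that $\hat s_3=\hat s_{123}=0$, $\hat s_1=\hat s_2$, $\hat s_{13}+\hat s_{23}>0$, and*
$$\hat s_1+\hat s_2+\hat s_{13}+\hat s_{23}\le 2\hat s_{12}<2\hat s_\emptyset .$$
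*Then the ML set on $T$ consists of*

(a) *two crossing arcs, if $\hat s_1=0$ and $\hat s_{13}=\hat s_{23}$;*

(b) *two disjoint arcs, if $\hat s_1=0$ and $\displaystyle 0<\frac{|\hat s_{13}-\hat s_{23}|}{\hat s_{13}+\hat s_{23}}<\frac{\hat s_\emptyset-\hat s_{12}}{\hat s_\emptyset+\hat s_{12}}$;*

(c) *one arc, if $\hat s_1>0$ and $\hat s_{13}=\hat s_{23}$.*

The second concerns a spectrum with no zero entry, for which Chor et al. found two maxima numerically.

**Theorem 3.** *The spectrum $[1400,1,1,300,1,200,100,1]$ has at least two ML points on $T$.*

## Methods

### The Likelihood as a Product of Coin Tosses

Encode the pattern at a site by three signs,
$$U=\sigma_1\sigma_2=\xi_1\xi_2,\qquad V=\sigma_3\sigma_4=\xi_3\xi_4,\qquad W=\sigma_2\sigma_4=\xi_0\xi_2\xi_4 .$$
The pair $(U,V)$ sorts the eight patterns into four *cells*, and $W$ distinguishes the two patterns in each cell:

| Cell $(U,V)$ | $(+,+)$ | $(-,+)$ | $(+,-)$ | $(-,-)$ |
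|---|---|---|---|---|
| $W=+1$ | $\emptyset$ | 1 | 3 | 13 |
| $W=-1$ | 12 | 2 | 123 | 23 |

**Lemma 1.** *For $u,v,w\in\{\pm1\}$,*
$$\Pr(U=u,V=v,W=w)=\tfrac18\big[(1+u\theta_1\theta_2)(1+v\theta_3\theta_4)+w\,\theta_0(\theta_2+u\theta_1)(\theta_4+v\theta_3)\big].$$

**Proof.** Since $\xi_i^2=1$, the indicator of the event is
$$\tfrac18(1+uU)(1+vV)(1+wW)=\tfrac18\big[(1+u\xi_1\xi_2)(1+v\xi_3\xi_4)+w\,\xi_0(\xi_2+u\xi_1)(\xi_4+v\xi_3)\big].$$
Take expectations, using the independence of the $\xi_i$. □

Let $n_{uvw}$ be the number of sites with $(U,V,W)=(u,v,w)$. Write
$$n_{uv}=\sum_w n_{uvw},\qquad r_u=\sum_v n_{uv},\qquad k_v=\sum_u n_{uv}.$$
Let $a$ and $b$ be the averages of $U$ and $V$ over all sites. Call a cell *occupied* if $n_{uv}>0$, and let $\mu_{uv}$ be the average of $W$ over the sites in that cell.

**Lemma 2.** *At every point of $[0,1]^5$,*
$$L\le\Lambda_T:=\prod_u\Big(\frac{r_u}{c}\Big)^{r_u}\prod_v\Big(\frac{k_v}{c}\Big)^{k_v}\prod_{u,v,w}\Big(\frac{n_{uvw}}{n_{uv}}\Big)^{n_{uvw}}.$$
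*Equality holds if and only if*
$$\theta_1\theta_2=a,\qquad\theta_3\theta_4=b,\tag{3}$$
*and, for every occupied cell $(u,v)$,*
$$\theta_0(\theta_2+u\theta_1)(\theta_4+v\theta_3)=(1+ua)(1+vb)\,\mu_{uv}.\tag{4}$$

**Proof.** If an occupied cell has probability 0, then $L=0<\Lambda_T$ and (3) fails. So assume that none does. The signs $U$ and $V$ depend on disjoint sets of edges and are therefore independent. Hence
$$L=\prod_u\Pr(U=u)^{r_u}\ \prod_v\Pr(V=v)^{k_v}\prod_{(u,v)\text{ occupied}}\ \prod_w\Pr(W=w\mid U=u,V=v)^{n_{uvw}}.\tag{5}$$
This is a product of coin-tossing likelihoods $t^j(1-t)^k$: one for $U$, one for $V$, and one for $W$ in each occupied cell. Each has its unique maximum on $[0,1]$ at $t=j/(j+k)$, that is, when the mean of the coin equals its observed average. The product of these maxima is $\Lambda_T$.

The means of $U$ and $V$ are $\theta_1\theta_2$ and $\theta_3\theta_4$. By Lemma 1, the mean of $W$ in cell $(u,v)$ is
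$$\frac{\theta_0(\theta_2+u\theta_1)(\theta_4+v\theta_3)}{(1+u\theta_1\theta_2)(1+v\theta_3\theta_4)}.$$
Equating means with averages gives (3) and (4). □

### Proofs

**Proof of Theorem 1.** If (3) and (4) have a solution in $[0,1]^5$, then by Lemma 2 their solutions are exactly the ML points on $T$. We solve them.

The data give the following values, where $K=(1+a)(1+b)\mu_{++}$. The cell $(+,-)$ is empty in all three cases.

| Data | $a$ | $b$ | $\mu_{++}$ | $\mu_{-+}$ | $\mu_{--}$ | $K$ |
|---|---|---|---|---|---|---|
| (A) | $3/5$ | $3/5$ | $3/4$ | empty | $0$ | $48/25$ |
| (B) | $7/10$ | $7/10$ | $11/17$ | empty | $1/3$ | $187/100$ |
| (C) | $2/5$ | $4/5$ | $3/7$ | $0$ | $0$ | $27/25$ |

The number $\kappa=K/(4\sqrt{ab})$ has the value shown in table 1, so $0<\kappa<1$.

By (3), $\theta_1,\dots,\theta_4$ are positive. Put
$$x=\frac{\theta_2-\theta_1}{\theta_2+\theta_1},\qquad y=\frac{\theta_4-\theta_3}{\theta_4+\theta_3}.$$
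Then (3) is equivalent to the formulas for $\theta_1,\dots,\theta_4$ in (1). These four numbers are at most 1 exactly when
$$|x|\le\frac{1-a}{1+a},\qquad |y|\le\frac{1-b}{1+b}.\tag{6}$$

For the cell $(+,+)$, equation (4) reads $\theta_0(\theta_1+\theta_2)(\theta_3+\theta_4)=K$. Since $\theta_1+\theta_2=2\sqrt{a/(1-x^2)}$, and similarly for $\theta_3+\theta_4$, this is the formula for $\theta_0$ in (1). It gives $0<\theta_0\le\kappa$, so it places no restriction on $(x,y)$.

Dividing the remaining equations (4) by the one for $(+,+)$ turns them into
$$Kxy=(1-a)(1-b)\mu_{--}\qquad\text{and, if $(-,+)$ is occupied,}\qquad Kx=(1-a)(1+b)\mu_{-+}.\tag{7}$$
It remains to intersect (7) with the rectangle (6).

- For (A), we get $xy=0$ with $|x|,|y|\le1/4$.
- For (B), we get $xy=3/187$ with $|x|,|y|\le3/17$. On this hyperbola, $|y|\le3/17$ means $|x|\ge1/11$. As $1/11<3/17$, there is one arc with $x>0$ and one with $x<0$.
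- For (C), we get $x=0$ with $|y|\le1/9$.

These are the ranges in table 1, and they are nonempty. The map (1) is continuous and has a continuous inverse, so the ML sets have the stated shapes. All $\theta_i$ are positive, so all edge lengths are finite. This proves the assertions about $T$.

*The other topologies.* Data set (A) is invariant under all permutations of the taxa, so the three topologies tie. For (B) and (C), apply Lemma 2 to each topology $T'$, with the taxa relabeled. The counts $n_{uvw}$ are always the $\hat s_\alpha$ in some order. So $\Lambda_{T'}$ is a positive constant, independent of $T'$, times
$$R=\prod_u r_u^{r_u}\prod_v k_v^{k_v}\Big/\prod_{u,v}n_{uv}^{n_{uv}} .$$
Since $T$ attains its bound, it suffices to show that $T$ has strictly the largest $R$. The cell counts $(n_{++},n_{-+},n_{+-},n_{--})$ are:

| Data | (12)(34) | (13)(24) | (14)(23) |
|---|---|---|---|
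| (B) | $(17,0,0,3)$ | $(16,0,0,4)$ | $(15,0,0,5)$ |
| (C) | $(14,4,0,2)$ | $(11,2,2,5)$ | $(11,2,2,5)$ |

For (B), $R=t^t(20-t)^{20-t}$ with $t=17,16,15$, and this function is strictly increasing for $t\ge10$.

For (C), the tree $T$ has $R=6^6\,18^{18}/4^4=2^{16}\,3^{42}>6\cdot10^{24}$, because $3^{21}>10^{10}$. Each of the other two trees has
$$R=\frac{(13^{13}\,7^7)^2}{11^{11}\,2^4\,5^5}<\frac{\big((3.1\cdot10^{14})(8.3\cdot10^5)\big)^2}{(2.8\cdot10^{11})(5\cdot10^4)}<5\cdot10^{24}.\qquad\square$$

**Proof of Theorem 2.** The reduction to (6) and (7) used only that the cell $(+,-)$ is empty, that $(+,+)$ and $(-,-)$ are occupied, that $0<a,b<1$, and that $0<\kappa\le1$. The conditions on the cells hold by hypothesis. For the others, put $D=\hat s_\emptyset-\hat s_{12}>0$. Then
$$ca=\hat s_\emptyset+\hat s_{12}-(\hat s_1+\hat s_2+\hat s_{13}+\hat s_{23})\ge D,\qquad a\le b<1.$$
Since $1+a=2(\hat s_\emptyset+\hat s_{12})/c$, it follows that
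$$0<K=2(1+b)D/c\le4a\le4\sqrt{ab}.$$
So the reduction applies. In case (a), equation (7) is $xy=0$, and in case (c) it is $x=0$. In case (b) it is
$$xy=\frac{1-a}{1+a}\cdot\frac{1-b}{1+b}\cdot\frac{\mu_{--}}{\mu_{++}},\qquad 0<|\mu_{--}|<\mu_{++}.$$
Each branch of this hyperbola meets the rectangle (6) in an arc. □

The 74 data sets of Chor et al. form three families:

1. $[6+i,0,0,1,0,1,1,0]$, for $1\le i\le20$;
2. $[14+8i+4j+k,0,0,3+2i+j,0,2+i,1,0]$, for $0\le i,j,k\le2$;
3. $[10+3i+2j+k,2+i,2+i,4+i+j,0,1,1,0]$, for $0\le i,j\le2$ and $1\le k\le3$.

They satisfy the hypotheses of (a), (b), and (c), respectively. In the second family, $\hat s_\emptyset>4\hat s_{12}$ gives $\mu_{++}>3/5\ge(1+i)/(3+i)=\mu_{--}>0$.

**Proof of Theorem 3.** Let $L_B$ be the likelihood for (B), and let $\Lambda$ be its maximum on $T$. The new likelihood is $L=L_B^{100}\,s_1s_2s_3s_{123}$, and it attains a maximum on $[0,1]^5$ by compactness. By Lemma 1, $L$ is unchanged by the simultaneous swap $\theta_1\leftrightarrow\theta_2$, $\theta_3\leftrightarrow\theta_4$. It therefore suffices to show that no ML point has $\theta_1=\theta_2$.

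If $\theta_1=\theta_2$, then either $L_B=0$ or the coin in cell $(-,-)$ is fair. In the latter case, its factor in (5) for $L_B$ is $1/8$, against a maximum of $4/27$. Thus $L_B\le\frac{27}{32}\Lambda$. As $(27/32)^5<1/2$, we get $L<2^{-20}\Lambda^{100}$.

Now take the ML point of (B) with $187x=25$, so that $187y=561/25$. By (2), each of $s_1,s_2,s_3,s_{123}$ exceeds $1/32$ there. At this point $L>2^{-20}\Lambda^{100}$. □

## Conclusions

The ridges of Chor et al. have a simple cause. For their data, the five edge parameters can match the observed average of every coin in (5), with one degree of freedom to spare. Data sets (A) and (B) impose only four conditions. Data set (C) imposes five, but $x=0$ already implies $xy=0$. Because every factor is maximal at such a point, global optimality needs no separate argument.

The method does not solve the general four-taxon problem. When all four cells are occupied, (4) forces $\mu_{++}\mu_{--}=\mu_{+-}\mu_{-+}$, which most data violate, and the bound is then strict. The method also does not classify local maxima that are not global. It would be interesting to know which data on larger trees admit an equally sharp bound.

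## Literature Cited

Cavender, J. A., and J. Felsenstein. 1987. Invariants of phylogenies in a simple case with discrete states. J. Classif. **4**:57–71.

Chor, B., M. D. Hendy, B. R. Holland, and D. Penny. 2000. Multiple maxima of likelihood in phylogenetic trees: an analytic approach. Mol. Biol. Evol. **17**:1529–1541.

Chor, B., A. Khetan, and S. Snir. 2003. Maximum likelihood on four taxa phylogenetic trees: analytic solutions. *In* Proceedings of RECOMB 2003. ACM, New York.

Felsenstein, J. 1981. Evolutionary trees from DNA sequences: a maximum likelihood approach. J. Mol. Evol. **17**:368–376.

Goldman, N. 1993. Statistical tests of models of DNA substitution. J. Mol. Evol. **36**:182–198.

Hendy, M. D., and B. R. Holland. 2003. Upper bounds on maximum likelihood for phylogenetic trees. Bioinformatics **19**(Suppl. 2):ii66–ii72.

Hendy, M. D., and D. Penny. 1993. Spectral analysis of phylogenetic data. J. Classif. **10**:5–24.

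Hill, M., S. Roch, and J. I. Rodriguez. 2024. Maximum likelihood estimation for unrooted 3-leaf trees: an analytic solution for the CFN model. Bull. Math. Biol. **86**:106.

Hoşten, S., A. Khetan, and B. Sturmfels. 2005. Solving the likelihood equations. Found. Comput. Math. **5**:389–407.

Neyman, J. 1971. Molecular studies of evolution: a source of novel statistical problems. Pp. 1–27 *in* S. S. Gupta and J. Yackel, eds. Statistical decision theory and related topics. Academic Press, New York.

Rogers, J. S., and D. L. Swofford. 1999. Multiple local maxima for likelihoods of phylogenetic trees: a simulation study. Mol. Biol. Evol. **16**:1079–1085.

Steel, M. 1994. The maximum likelihood point for a phylogenetic tree is not unique. Syst. Biol. **43**:560–564.
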